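# Characterization of Universally Convergent $H(\cdot,\cdot)$-Resolvent Algorithms for Systems of Variational Inclusions in Separable Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

The resolvent method for $H(\cdot,\cdot)$-accretive operators replaces the identity in $(I+\lambda M)^{-1}$ by a Lipschitz, strongly accretive kernel $H$. We determine the kernels for which this replacement preserves convergence. Let $X$ be a separable uniformly smooth real Banach space. Consider systems of $N\ge2$ inclusions in the $\ell_q$-sum $X^N$ whose coupling is Lipschitz and strongly accretive at the solution. The method solves all such systems, with a step size depending on the data only through these two constants, if and only if every Gâteaux derivative of every kernel lies in the closed linear span of the $L^q$-projections of $X$. Convergence is then linear for small steps. Moreover, in an infinite-dimensional separable space $L^p$ with $1<p<\infty$ and $p\neq2$, the $H$-proximal algorithm converges for every strongly accretive $m$-accretive operator if and only if $H$ is a superposition operator.

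## 1. Introduction

The resolvent is the basic tool for computing solutions of variational inclusions. In 2004, Fang and Huang [1] introduced $H$-accretive operators in Banach spaces, together with the resolvent $(H+\lambda M)^{-1}$. We call $H$ the *kernel* of this resolvent. In 2008 and 2009, Zou and Huang [2, 3] studied kernels of the form $H(A\cdot,B\cdot)$. In 2012, Junlouchai and Plubtieng [4] applied a finite family of such kernels to a system of $N$ set-valued inclusions in a $q$-uniformly smooth space.

The analysis in [4], like that in [1–3], rests on a contraction inequality. In each component it reads
$$
(\ell^q-q\lambda s+c_q\lambda^ql^q)^{1/q}+\lambda m<\alpha. \tag{1.1}
$$
Here $\alpha$ and $\ell$ are the accretivity and Lipschitz constants of the kernel, $s,l,m$ are constants of the problem, and $c_q$ is Xu's constant [5]. If $\ell>\alpha$, then (1.1) fails for every $\lambda$ once $s/l$ is small. The identity kernel, in contrast, handles every Lipschitz strongly accretive problem. This raises a basic question about the method: *which kernels can replace the identity for all such problems?*

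For monotone operators, a good class of kernels has long been known. In 1993, Eckstein [6] and Chen and Teboulle [7] analyzed proximal methods whose kernel is the gradient of a convex function. Bauschke, Borwein, and Combettes [8] developed this Bregman theory for operators from $X$ to $X^*$. Integrability plays a similar role in game dynamics [9]. More recently, Bùi and Combettes [10], Giselsson [11], and Morin, Banert, and Giselsson [12] allowed nongradient kernels in Hilbert spaces by adding a projection or momentum correction. These results do not cover accretive operators outside Hilbert spaces, where the kernel maps $X$ into $X$ and cannot be a gradient in the usual sense.

In this paper, we answer the question for Lipschitz strongly accretive kernels in two settings. For systems of at least two inclusions in a separable uniformly smooth space, with couplings that are Lipschitz and strongly accretive at the solution, the answer is given by the $L^q$-projections of the space (Theorem 3.6). For a single inclusion with globally strongly accretive data in an infinite-dimensional separable $L^p$, $p\ne2$, the admissible kernels are the superposition operators (Theorem 3.9). For admissible kernels we construct a substitute for the Bregman distance and obtain linear convergence without (1.1). For all other kernels we construct periodic orbits at every small step size.

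## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a separable uniformly smooth real Banach space and $q>1$ is fixed. We do not require $X$ to be $q$-uniformly smooth. The duality mapping $J=J_q:X\to X^*$ is determined by
$$
\langle x,Jx\rangle=\|x\|^q,\qquad \|Jx\|=\|x\|^{q-1}. \tag{2.1}
$$
It is the derivative of the convex function $f(x)=\|x\|^q/q$, and it is uniformly continuous on bounded sets. We write
$$
D(x,y)=f(x)-f(y)-\langle x-y,Jy\rangle\ge0. \tag{2.2}
$$
The space $X$ is reflexive, $X^*$ is uniformly convex, and the modulus
$$
\rho_X(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|\le1,\ \|y\|\le t\} \tag{2.3}
$$
is $o(t)$ as $t\to0$. We give $X^N$ the norm $(\sum_i\|x_i\|^q)^{1/q}$. This space is again separable and uniformly smooth, and its duality mapping acts componentwise.

*Definition 2.1.* Let $M:X\to2^X$ and $H:X\to X$.

(i) $M$ is $\mu$-*strongly accretive*, where $\mu>0$, if
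$$
\langle u-v,J(x-y)\rangle\ge\mu\|x-y\|^q,\qquad \forall u\in Mx,\ v\in My. \tag{2.4}
$$
It is *accretive* if (2.4) holds with $\mu=0$.

(ii) $M$ is $m$-*accretive* if it is accretive and $I+M$ is onto.

(iii) $H$ is a *kernel* with constants $(\alpha,\ell)$ if it is $\alpha$-strongly accretive and $\ell$-Lipschitz.

These notions do not depend on $q$. Under the assumptions of [4], the map $x\mapsto H(Ax,Bx)$ is a kernel, with constants $(\alpha-\beta,r+t)$ in the notation used there. We therefore write kernels with one argument.

*Definition 2.2.* An accretive operator $M$ is $H$-*accretive* if $H+\lambda M$ is onto for all $\lambda>0$. Its resolvent is $R^H_{M,\lambda}=(H+\lambda M)^{-1}$.

The following lemma is an application of the usual continuation argument.

**Lemma 2.3.** *Let $H$ be a kernel with constants $(\alpha,\ell)$. An operator $M$ is $H$-accretive if and only if it is $m$-accretive. In this case $R^H_{M,\lambda}$ is single-valued and $1/\alpha$-Lipschitz. In particular, every kernel is bijective.*

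*Proof.* The Lipschitz bound follows from the strong accretivity of $H+\lambda M$. Let $H_0,H_1$ be kernels with common constants $(\alpha',\ell')$, and put $H_t=(1-t)H_0+tH_1$. Suppose that $H_t+\lambda M$ is onto and $2\ell'|s-t|<\alpha'$. For each $z$, the map
$$
x\mapsto(H_t+\lambda M)^{-1}(z+H_tx-H_sx)
$$
is a contraction, and its fixed point solves $z\in(H_s+\lambda M)x$. Hence the surjectivity of $H+\lambda M$ does not depend on the kernel. Now compare $H$ with $\lambda I$. □

*Definition 2.4.* A linear projection $P$ on $X$ is an $L^q$-*projection* if
$$
\|x\|^q=\|Px\|^q+\|x-Px\|^q,\qquad\forall x\in X. \tag{2.5}
$$
Let $Z_q(X)$ be the norm-closed linear span of these projections. For $q\ne2$, this is the Cunningham $q$-algebra of [13]. A kernel $H$ is $q$-*diagonal* if $H'(x)\in Z_q(X)$ at every point where its Gâteaux derivative $H'(x)$ exists.

Note that $H'(x)$ is always a linear kernel with the same constants as $H$.

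**Lemma 2.5** (see [14]). *A Lipschitz map from a separable Banach space to a reflexive space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure, with any mean.*

**Lemma 2.6** (see [15] and [13]).

*(i) If $1<p<\infty$, $p\ne2$, and $u,v\in L^p$ satisfy $\|u+v\|^p+\|u-v\|^p=2\|u\|^p+2\|v\|^p$, then $uv=0$ almost everywhere.*

*(ii) A real Banach space not isometric to $\ell_1^2$ has $L^q$-projections other than $0$ and $I$ for at most one exponent $q$.*

We also use McShane's extension theorem coordinatewise. A Lipschitz map from a subset of a metric space into a finite-dimensional normed space $Y$ extends to the whole metric space. Its Lipschitz constant grows by a factor depending only on $Y$.

## 3. Main Results

Let $M_i:X\to2^X$ for $i=1,\dots,N$, and let $F:X^N\to2^{X^N}$ have nonempty values. We consider the problem of finding $a\in X^N$ and $w\in F(a)$ such that
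$$
0\in w_i+M_i(a_i),\qquad i=1,\dots,N. \tag{3.1}
$$
If $F(x)=\prod_iS_i(x_i,U_i(x_{N+1-i}))$, then (3.1) is the system of [4]:
$$
0\in S_i(a_i,u_i)+M_i(a_i),\qquad u_i\in U_i(a_{N+1-i}). \tag{3.2}
$$
If $N=1$ and $F=S$ is single-valued, then (3.1) is the inclusion $0\in Sa+Ma$.

We use the following assumptions.

(A1) $H_1,\dots,H_N$ are kernels on $X$ with common constants $(\alpha,\ell)$.

(A2) Each $M_i$ is $H_i$-accretive or, equivalently, $m$-accretive.

(A3) There are constants $0<\mu\le L$ and a solution $(a,w^*)$ of (3.1) such that, for all $x\in X^N$ and $w\in F(x)$,
$$
\langle w-w^*,J(x-a)\rangle\ge\mu\|x-a\|^q,\qquad\|w-w^*\|\le L\|x-a\|. \tag{3.3}
$$

A system satisfying (A2) and (A3) is said to be *of type* $(\mu,L)$. Its solution is unique. If (A2) holds and $F$ is single-valued, $L$-Lipschitz, and $\mu$-strongly accretive, then (A3) follows from Lemma 2.3 applied to the kernel $F$. We write $H$ and $M$ for the product operators on $X^N$.

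*Algorithm 3.1.* Given $\lambda>0$ and $x^0\in X^N$, choose any $w^n\in F(x^n)$ at step $n$, and put
$$
x_i^{n+1}=R^{H_i}_{M_i,\lambda}(H_ix_i^n-\lambda w_i^n),\qquad i=1,\dots,N. \tag{3.4}
$$

This is the resolvent step of [4] without relaxation. Different step sizes $\lambda_i$ with fixed ratios can be absorbed into the kernels. We say that the algorithm *converges* for a system if $x^n\to a$ for every starting point and every choice of the $w^n$.

We begin with a spectral theorem that connects $L^q$-projections with integrability. An *ellipse* is a curve $\gamma(t)=b+u\cos t+v\sin t$ with $u,v$ linearly independent. Identity (3.8) below is an analytic counterpart of the identity defining Harrison's center of a homogeneous form [16].

**Theorem 3.2.** *Let $T$ be a bounded linear operator on $X$, and put $g_T(x)=\langle Tx,Jx\rangle/q$. The following are equivalent.*

*(i) $T\in Z_q(X)$.*

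*(ii) $T^*J$ is the derivative of $g_T$, that is,*
$$
g_T(x+v)-g_T(x)=\int_0^1\langle Tv,J(x+tv)\rangle\,dt,\qquad\forall x,v\in X. \tag{3.5}
$$

*(iii) For every ellipse $\gamma$,*
$$
\int_0^{2\pi}\langle T\gamma'(t),J\gamma(t)\rangle\,dt=0. \tag{3.6}
$$

*If these conditions hold and $T$ is accretive, then*
$$
t\mapsto\langle Td,J(x+td)\rangle\ \text{ is nondecreasing for all }x,d\in X. \tag{3.7}
$$

*Proof.* Let $\mathcal S$ be the set of operators satisfying (3.5). It is a linear space. By dominated convergence, it is closed under bounded sequential limits in the weak operator topology.

If $P$ is an $L^q$-projection, then $f(x+tPv)=f(Px+tPv)+f(x-Px)$. Differentiation shows that $P^*J$ is the derivative of $f\circ P$. Integration along $[0,x]$ gives $f\circ P=g_P$. Thus (i) implies (ii), and clearly (ii) implies (iii). We now assume (iii).

*Step 1: polynomials in $T$ belong to $\mathcal S$.* For a finite-dimensional subspace $Y$, let $f_\varepsilon$ be a standard mollification of $f|_Y$. It is smooth and convex, and it tends to $f|_Y$ locally in $C^1$. We claim that
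$$
\partial_u\partial_{Tv}f_\varepsilon=\partial_{Tu}\partial_vf_\varepsilon\quad\text{on }Y,\qquad\text{whenever }u,v,Tu,Tv\in Y. \tag{3.8}
$$
This is trivial for dependent $u,v$. Otherwise, average (3.6) over translations in $Y$. For each $b\in Y$, the form
$$
\partial_{Tu}f_\varepsilon(b+su+tv)\,ds+\partial_{Tv}f_\varepsilon(b+su+tv)\,dt
$$
then has zero integral over every circle centered at the origin of the $(s,t)$-plane. Green's theorem on shrinking discs gives (3.8) at $b$.

Given $u,v,n$, choose $Y$ containing $T^ku$ and $T^kv$ for $0\le k\le n$. Repeated use of (3.8) gives $\partial_u\partial_{T^nv}f_\varepsilon=\partial_{T^nu}\partial_vf_\varepsilon$. Hence the form above, with $T^n$ in place of $T$ and $b=0$, is closed. Integrate it around the triangle $(0,0),(1,0),(1,1)$ and let $\varepsilon\to0$. This gives (3.5) for $T^n$ with $x=u$. Therefore the closed algebra $\mathcal A$ generated by $I$ and $T$ lies in $\mathcal S$.

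*Step 2: squares are accretive.* Every $R\in\mathcal S$ satisfies (iii), and hence (3.8). Applied to the pair $d,Rd$ on a subspace containing $x,d,Rd,R^2d$, this gives
$$
\partial_d\partial_{R^2d}f_\varepsilon=\partial_{Rd}^2f_\varepsilon\ge0.
$$
Letting $\varepsilon\to0$, we see that $R^2$ satisfies (3.7). The case $x=0$ shows that $R^2$ is accretive.

*Step 3: a functional calculus.* For real $s$ and $t\ne0$, the operator $(T-sI)^2+t^2I$ is a kernel, so it is invertible. Hence the spectrum of the complexification of $T$ lies in $\Lambda=[-b,b]$, where $b=\|T\|+1$.

By the binomial series, $bI\pm T$ are squares in $\mathcal A$. By the Markov–Lukács theorem, a polynomial $\varphi\ge0$ on $\Lambda$ is a sum of squares of polynomials multiplied by $1$, $b\pm t$, or $b^2-t^2$. Thus $\varphi(T)$ is accretive by Step 2.

Suppose that $0\le\varphi\le1$ on $\Lambda$, and put $R=I-\varphi(T)$. Its spectral radius is at most $1$, and all its powers are accretive. For $0<c<1$, the series $B=\sum_{k\ge1}c^kR^k$ therefore defines an accretive operator, and
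$$
\|I-cR\|=\|(I+B)^{-1}\|\le1.
$$
Letting $c\to1$ gives $\|\varphi(T)\|\le1$. Consequently, $\|\varphi(T)\|\le3\max_\Lambda|\varphi|$ for every real polynomial $\varphi$.

Each functional $\varphi\mapsto\langle\varphi(T)x,x^*\rangle$ is thus a measure on $\Lambda$. Since $X$ is reflexive, these measures define $\varphi(T)$ for all bounded Borel functions $\varphi$, with the same bound. Bounded pointwise convergence of functions gives weak operator convergence. By the monotone class theorem, this calculus is multiplicative and takes values in $\mathcal S$.

*Step 4: conclusion.* If $\varphi$ is an indicator function, then $P=\varphi(T)$ is a projection in $\mathcal S$. Since $P(x-Px)=0$, (3.5) gives $g_P(x)=g_P(Px)=f(Px)$. The same applies to $I-P$, so
$$
f(x)=g_P(x)+g_{I-P}(x)=f(Px)+f(x-Px).
$$
Thus $P$ is an $L^q$-projection. Uniform approximation of $\varphi(t)=t$ by step functions proves (i).

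Finally, let $T$ be accretive, let $\delta>0$, and put $Q=1_{\{t\le-\delta\}}(T)$. The operator $-(T+\delta I)Q$ is the square of an element of $\mathcal S$. For $x=Qx$ we get
$$
0\le-\langle Tx+\delta x,Jx\rangle\le-\delta\|x\|^q,
$$
so $Q=0$. Hence $T=\varphi(T)^2$ with $\varphi(t)=\sqrt{\max\{t,0\}}$, and Step 2 gives (3.7). □

The duality mapping is nonlinear, so the Bregman distance of [6, 7] has to be replaced. For a kernel $H$, define
$$
V(a,x)=(q-1)\int_0^1t^{q-2}\big\langle Hx-H(a+t(x-a)),\,J(x-a)\big\rangle\,dt. \tag{3.9}
$$
The pairing in (3.9) lies between $\alpha(1-t)\|x-a\|^q$ and $\ell(1-t)\|x-a\|^q$. Therefore
$$
\alpha f(x-a)\le V(a,x)\le\ell f(x-a). \tag{3.10}
$$
The next inequality takes the place of the three-point identity of [7].

**Lemma 3.3.** *Let $H$ be a $q$-diagonal kernel with constants $(\alpha,\ell)$. Then, for all $a,x,y\in X$,*
$$
V(a,y)-V(a,x)\le\langle Hy-Hx,J(y-a)\rangle-\alpha D(x-a,y-a). \tag{3.11}
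$$
*Moreover, $Hy-Hx$ lies in the closure of $\{T(y-x):T\in Z_q(X)\}$.*

*Proof.* By translation, assume $a=0$. Let $Y$ be a finite-dimensional subspace containing $x$ and $y$. Let $\nu$ be the convolution of a nondegenerate Gaussian measure on $X$ with a probability measure on $Y$ having a smooth compactly supported density. Put
$$
H_\varepsilon(\xi)=\int H(\xi+\varepsilon z)\,d\nu(z).
$$
Then $H_\varepsilon\to H$ uniformly, and $H_\varepsilon|_Y$ is smooth. By Lemma 2.5 and dominated convergence, $H_\varepsilon$ has at every $\xi$ the Gâteaux derivative
$$
T_\xi v=\int H'(\xi+\varepsilon z)v\,d\nu(z).
$$
Averaging (3.5) shows that $T_\xi\in Z_q(X)$. Also, $T_\xi-\alpha I$ is accretive.

We claim that the form $\langle T_\xi\,d\xi,J\xi\rangle$ has zero integral around the triangle $0,x,y$. Divide this triangle into $n^2$ congruent triangles. For a small triangle with a vertex $\xi_0$,
$$
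\oint\langle T_\xi\,d\xi,J\xi\rangle=\oint\langle(T_\xi-T_{\xi_0})\,d\xi,\ J\xi-J\xi_0\rangle.
$$
Indeed, the two terms containing $J\xi_0$ are exact, and $\langle T_{\xi_0}d\xi,J\xi\rangle$ is exact by Theorem 3.2. The right side is $o(n^{-2})$ uniformly, because $H_\varepsilon|_Y$ is $C^2$ and $J$ is uniformly continuous on the triangle. Summation proves the claim.

Let $V_\varepsilon$ be the function (3.9) for $H_\varepsilon$. Integration by parts shows that $V_\varepsilon(0,x)$ is the integral of this form along $[0,x]$. With $d=y-x$, the claim gives
$$
\begin{aligned}
\langle H_\varepsilon y-H_\varepsilon x,Jy\rangle-V_\varepsilon(0,y)+V_\varepsilon(0,x)
&=\int_0^1\langle T_{x+td}\,d,\ Jy-J(x+td)\rangle\,dt\\
&\ge\alpha\int_0^1\langle d,Jy-J(x+td)\rangle\,dt\\
&=\alpha D(x,y).
\end{aligned}
$$
The inequality is (3.7) for $T_{x+td}-\alpha I$. Letting $\varepsilon\to0$ proves (3.11). The last assertion follows from $H_\varepsilon y-H_\varepsilon x=\int_0^1T_{x+td}\,d\,dt$. □

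**Theorem 3.4.** *Let $N\ge1$, assume (A1)–(A3), and let every $H_i$ be $q$-diagonal. Suppose that*
$$
\theta:=1-\frac{\lambda\mu}{\alpha}+2\rho_{X^N}\Big(\frac{\lambda L}{\alpha}\Big)<1, \tag{3.12}
$$
*which holds for all sufficiently small $\lambda>0$. Then Algorithm 3.1 satisfies*
$$
\|x^n-a\|^q\le\frac\ell\alpha\Big(1-\frac\alpha\ell(1-\theta^q)\Big)^n\|x^0-a\|^q. \tag{3.13}
$$

*Proof.* Let $V_n$ be the sum over $i$ of the functions (3.9) for $H_i$, evaluated at $(a_i,x_i^n)$. Put
$$
\xi=x^n-a,\qquad\eta=x^{n+1}-a,\qquad w=w^n-w^*,\qquad s=\lambda/\alpha.
$$
We have $Hx^n-Hx^{n+1}-\lambda w^n\in\lambda Mx^{n+1}$ and $-w^*\in Ma$. Accretivity of $M$ gives
$$
\langle Hx^{n+1}-Hx^n,J\eta\rangle\le-\lambda\langle w,J\eta\rangle.
$$
Summing (3.11) over the components, we obtain
$$
\begin{aligned}
V_{n+1}-V_n&\le-\alpha\big[s\langle w,J\eta\rangle+D(\xi,\eta)\big]\\
&=\alpha\big[f(\xi-sw)-f(\xi)-D(\xi-sw,\eta)\big]\\
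&\le\alpha\big[f(\xi-sw)-f(\xi)\big].
\end{aligned}
$$
By (3.3) and (2.3),
$$
\|\xi+sw\|\ge(1+s\mu)\|\xi\|,\qquad\|\xi+sw\|+\|\xi-sw\|\le2(1+\rho_{X^N}(sL))\|\xi\|.
$$
Hence $\|\xi-sw\|\le\theta\|\xi\|$. It follows from (3.10) that $V_{n+1}\le(1-\frac\alpha\ell(1-\theta^q))V_n$. A second use of (3.10) gives (3.13). □

Unlike (1.1), condition (3.12) does not involve $\ell$.

We turn to necessity. The next lemma converts a closed trajectory of the linearized problem into an exact periodic orbit of the algorithm. It needs differentiability at only one point.

**Lemma 3.5.** *Let $H$ be a kernel with Gâteaux derivative $T$ at $a$. Let $\gamma$ be a smooth embedding of $\mathbb R/2\pi\mathbb Z$ into a finite-dimensional subspace, not passing through $0$. Let $S_0$ be a Lipschitz map with*
$$
S_0(0)=0,\qquad S_0(\gamma(t))=-T\gamma'(t). \tag{3.14}
$$
*For every $\varepsilon>0$ there is $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0)$ there are $r>0$ and an $\varepsilon$-Lipschitz map $E$ with $E(0)=0$ such that, for*
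$$
Sx=r(S_0+E)\big((x-a)/r\big), \tag{3.15}
$$
*the iteration $Hx^{n+1}=Hx^n-\lambda Sx^n$ has a nonconstant periodic orbit avoiding $a$. The same statement holds for the iteration $Hx^{n+1}+\lambda Sx^{n+1}=Hx^n$.*

*Proof.* Put $m=\lceil2\pi/\lambda\rceil$ and $\vartheta=2\pi/m$. As $\lambda\to0$, the function
$$
d_\lambda(t)=\lambda^{-1}T(\gamma(t)-\gamma(t+\vartheta))+T\gamma'(t)
$$
tends to $0$ in $C^1$. Its values lie in a fixed finite-dimensional space. Since $\gamma$ is an embedding that avoids $0$, the map given by $\gamma(t)\mapsto d_\lambda(t)$ and $0\mapsto0$ has Lipschitz constant tending to $0$. For small $\lambda$, it therefore extends to an $\varepsilon/2$-Lipschitz map $E_1$ on the whole space.

Fix such a $\lambda$ with $m\ge2$, and put $z_k=\gamma(k\vartheta)$ for $k\in\mathbb Z/m\mathbb Z$. By differentiability at $a$,
$$
e_k(r)=\frac{H(a+rz_k)-H(a+rz_{k+1})}{\lambda r}-\frac{T(z_k-z_{k+1})}{\lambda}\longrightarrow0\qquad(r\to0).
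$$
Choose Lipschitz scalar functions $\varphi_k$ with $\varphi_k(z_j)=\delta_{jk}$ and $\varphi_k(0)=0$. For small $r$, the map $E_2=\sum_k\varphi_ke_k(r)$ is $\varepsilon/2$-Lipschitz. With $E=E_1+E_2$ and $x^k=a+rz_k$, we have $\lambda Sx^k=Hx^k-Hx^{k+1}$.

For the second iteration, use the differences $\gamma(t-\vartheta)-\gamma(t)$ and the index pairs $(k-1,k)$ in the same construction. □

We can now prove the characterization for systems. The idea of drawing a cycle from a nonintegrable form goes back to Carathéodory [17]. Here a second component stores and returns the surplus produced by the first.

**Theorem 3.6.** *Let $X$ be a separable uniformly smooth real Banach space, let $N\ge2$, and give $X^N$ the $\ell_q$-norm. For kernels $H_1,\dots,H_N$, the following are equivalent.*

*(i) Every $H_i$ is $q$-diagonal.*

*(ii) For all $0<\mu\le L$ there is $\lambda_0>0$ such that Algorithm 3.1 converges linearly for every $\lambda\in(0,\lambda_0)$ and every system of type $(\mu,L)$.*

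*(iii) For all $0<\mu\le L$ there is $\lambda>0$ such that Algorithm 3.1 converges for every system of type $(\mu,L)$ with $M=0$ and with $F$ single-valued and $L$-Lipschitz.*

*(iv) For all $0<\mu\le L$ there is $\lambda>0$ with the following property. Whenever $S^0,\dots,S^{m-1}$ are $L$-Lipschitz, $\mu$-strongly accretive affine operators on $X^N$ with a common zero $a$, the iteration*
$$
Hx^{n+1}=Hx^n-\lambda S^{\,n\bmod m}x^n
$$
*converges to $a$ from every starting point.*

*Proof.* Theorem 3.4 shows that (i) implies (ii). Clearly (ii) implies (iii). It also implies (iv), by taking $F(x)=\{S^0x,\dots,S^{m-1}x\}$. We assume that (i) fails and disprove (iii) and (iv).

After relabeling, $T_1=H_1'(a_1)\notin Z_q(X)$ for some $a_1$. For $i\ge2$, choose points $a_i$ at which $T_i=H_i'(a_i)$ exists. Then $T=\bigoplus_iT_i$ is the Gâteaux derivative of $H$ at $a$.

By Theorem 3.2, there is a suitably oriented ellipse $\gamma_1$ for which $\psi(t)=\langle T_1\gamma_1'(t),J\gamma_1(t)\rangle$ has mean value $-c<0$. Fix a unit vector $e$, and put $\tau=\langle T_2e,Je\rangle>0$. For large $C$, the formula
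$$
\frac\tau q\,\beta(t)^q=C-\int_0^t(\psi(s)+c)\,ds
$$
defines a positive periodic $C^1$ function $\beta$. The curve $\gamma=(\gamma_1,\beta e,0,\dots,0)$ satisfies
$$
\langle T\gamma',J\gamma\rangle=\psi+\tau\beta^{q-1}\beta'=-c.
$$
Replace $\beta$ by a smooth positive periodic function close to it in $C^1$. Then $\gamma$ is a smooth embedding that avoids $0$, and $\langle-T\gamma',J\gamma\rangle\ge c/2$.

Extend $\gamma(t)\mapsto-T\gamma'(t)$ to a Lipschitz map $W$ on $X^N$. By compactness, there is $\delta>0$ such that $\langle Wx,Jx\rangle\ge c/4$ within distance $\delta$ of the curve. In particular, this neighborhood does not contain $0$. Put
$$
\chi(x)=\max\{0,1-\operatorname{dist}(x,\gamma)/\delta\},\qquad S_0x=\chi(x)Wx+(1-\chi(x))x.
$$
The map $S_0$ is Lipschitz and satisfies (3.14). Since $\chi$ has bounded support, there is $\mu>0$ with $\langle S_0x,Jx\rangle\ge2\mu\|x\|^q$ for all $x$. Apply Lemma 3.5 with $\varepsilon=\mu$, and set
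$$
L=\max\{\operatorname{Lip}(S_0)+\mu,\ 3\ell/\lambda_0\}.
$$

For $\lambda<\lambda_0$, the map $F=S$ from (3.15) is $L$-Lipschitz, defines a system of type $(\mu,L)$ with $M=0$, and has a nonconstant periodic orbit. For $\lambda\ge\lambda_0$, take $Fx=L(x-a)$. Then
$$
\|Hx^{n+1}-Ha\|\ge\lambda L\|x^n-a\|-\|Hx^n-Ha\|\ge2\|Hx^n-Ha\|. \tag{3.16}
$$
Thus no step size works for these constants, and (iii) fails.

To disprove (iv), we realize each step of the periodic orbit by an affine operator. Since the dual of $X^N$ is uniformly convex, there is $\delta_1\in(0,1/2)$ such that, for unit vectors $x,y$,
$$
\langle x,Jy\rangle>1-\delta_1\quad\Longrightarrow\quad\|Jx-Jy\|\le\mu/(2L).
$$
Put $K=(L+\mu)/\delta_1$. Given a unit vector $x$ and a vector $w$ with $\|w\|\le L$ and $\langle w,Jx\rangle\ge\mu$, define
$$
Ay=\langle y,Jx\rangle w+K\big(y-\langle y,Jx\rangle x\big).
$$
Then $Ax=w$ and $\|A\|\le L+2K$. For a unit vector $y$, put $s=\langle y,Jx\rangle$ and $t=\langle x,Jy\rangle$, so that
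$$
\langle Ay,Jy\rangle=s\langle w,Jy\rangle+K(1-st).
$$
If $st\le1-\delta_1$, this is at least $\mu$. Otherwise we may replace $y$ by $-y$ so that $s,t>1-\delta_1$, and the expression is at least $\mu/4$. Hence $A$ is $\mu/4$-strongly accretive.

Apply this to $x=(x^k-a)/\|x^k-a\|$ and $w=Sx^k/\|x^k-a\|$ at each point of the periodic orbit. The resulting operators $S^ky=A_k(y-a)$ reproduce that orbit. Together with (3.16), this disproves (iv) for the constants $(\mu/4,L+2K)$. □

In $L^p$ we can say more: one inclusion with one globally strongly accretive operator already forces the conclusion. In the next three statements, $X=L^p(\Omega)$ is a separable real space over a $\sigma$-finite measure, $1<p<\infty$, $p\ne2$, and $q=p$. A kernel is a *superposition operator* if
$$
(Hx)(\omega)=h(\omega,x(\omega)) \tag{3.17}
$$
for a function $h$ that is measurable in its first variable and continuous in its second.

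**Lemma 3.7.** *The space $Z_p(L^p)$ consists of the multiplications by bounded functions. A kernel on $L^p$ is $p$-diagonal if and only if it is a superposition operator.*

*Proof.* Fix a strictly positive $e\in L^p$. If $P$ is an $L^p$-projection, Lemma 2.6(i) shows that every element of its range is disjoint from every element of its null space. Applying this to $Pe$ and $e-Pe$, we see that $P$ is multiplication by an indicator function. Every such multiplication is an $L^p$-projection, so the first assertion follows.

Suppose that a bounded operator $T$ satisfies
$$
1_{\Omega'}T1_{\Omega\setminus\Omega'}=0\quad\text{for every measurable }\Omega'. \tag{3.18}
$$
Then $T$ commutes with all indicators, so it is multiplication by $Te/e$. Every Gâteaux derivative of a superposition operator satisfies (3.18). Hence superposition kernels are $p$-diagonal.

Conversely, let $H$ be $p$-diagonal. By Lemma 3.3, $Hx=Hy$ almost everywhere on $\{x=y\}$. Comparing $x$ with $x+1_{\Omega'}(y-x)$ gives $\|1_{\Omega'}(Hy-Hx)\|\le\ell\|1_{\Omega'}(y-x)\|$ for all $\Omega'$. Thus $|Hy-Hx|\le\ell|y-x|$ almost everywhere.

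Outside a null set, define $h(\omega,re(\omega))=H(re)(\omega)$ for rational $r$, and extend $h(\omega,\cdot)$ by Lipschitz continuity. For each $x$, we have $|Hx-h(\cdot,x)|\le2\ell|x-re|$ almost everywhere, for all rational $r$. This proves (3.17). □

The difficulty is now to exploit a single off-diagonal entry of a derivative while keeping accretivity on the whole space. We do this by joining two coordinates through a long directed cycle.

**Lemma 3.8.** *Let $L^p$ be infinite-dimensional, and let $T$ be a linear kernel that is not a multiplication operator. Then there are a linear kernel $A$, a vector $z\neq0$ in the complexification of $L^p$, and a number $\zeta$ such that*
$$
Az=\zeta Tz,\qquad\operatorname{Re}\zeta<0. \tag{3.19}
$$

*Proof. Step 1: reduction to a matrix.* Since (3.18) fails, there are disjointly supported $e_1,e_2$ with $\langle Te_2,Je_1\rangle\ne0$. Choose pairwise disjoint sets $\Omega_k$, $k\ge1$, of positive finite measure. For large $k_0$, we may set $e_1,e_2$ equal to zero on $\bigcup_{k\ge k_0}\Omega_k$ and keep the pairing nonzero. Normalize $e_1$ and $e_2$, and let
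$$
B=(b_{jk})_{j,k=1}^2,\qquad b_{jk}=\langle Te_k,Je_j\rangle.
$$
Then $b_{12}\ne0$. Also, $B$ is strongly accretive on $\ell_p^2$, so it is invertible.

For $k\ge k_0$, let $v_k$ be a unit vector supported in $\Omega_k$. Both $v_k$ and $Jv_k$ tend weakly to $0$. Along a subsequence, $\langle Tv_k,Jv_k\rangle\to\tau>0$. For any $m$, we can therefore choose $e_3,\dots,e_m$ successively among the $v_k$ so that the matrix $(\langle Te_k,Je_j\rangle)_{j,k\le m}$ is arbitrarily close to
$$
T_0=B\oplus\tau I_{m-2}.
$$
The span $Y$ of $e_1,\dots,e_m$ is isometric to $\ell_p^m$. The map $Px=\sum_j\langle x,Je_j\rangle e_j$ is a projection of norm one onto $Y$, and the matrix above represents $PT|_Y$.

*Step 2: an unstable cycle.* For $r_1,r_2>0$, put $c_{jk}=r_j^{p-1}b_{jk}r_k$. Then
$$
c_{12}-c_{21}=r_1r_2\big(b_{12}r_1^{p-2}-b_{21}r_2^{p-2}\big).
$$
Since $p\ne2$ and $b_{12}\neq0$, we can make this number nonzero. After interchanging the two indices if necessary, we have $c_{12}<c_{21}$.

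Let $m=4n+2$. Arrange the indices on a directed cycle in this order: index $1$, then $n$ auxiliary indices, then index $2$, then $3n$ auxiliary indices. Write $j^-$ for the predecessor of $j$. For $\varepsilon>0$, put
$$
d_j=\varepsilon r_j^p\quad(j=1,2),\qquad d_j=\frac1{4n\tau}\quad(j\ge3).
$$
Use the coordinates $x_j=d_j^{1/p}y_j$ on $\ell_p^m$, so that $\|x\|^p=\sum_jd_j|y_j|^p$. Define
$$
(Gy)_j=(y_j-y_{j^-})/d_j.
$$
If $K\ge\max_jd_j^{-1}$, convexity gives
$$
\sum_jd_j\big|y_j-K^{-1}(Gy)_j\big|^p\le\sum_jd_j|y_j|^p+\frac1K\sum_j\big(|y_{j^-}|^p-|y_j|^p\big).
$$
The last sum vanishes. Hence
$$
\|I-G/K\|\le1. \tag{3.20}
$$

Consider the equation $Gy=\zeta T_0y$. At an auxiliary index it says that $y_j=(1-\zeta/(4n))^{-1}y_{j^-}$. With $Z=(1-\zeta/(4n))^{-n}$, the two remaining equations are
$$
\begin{aligned}
y_1-Z^3y_2&=\varepsilon\zeta(c_{11}y_1+c_{12}y_2),\\
y_2-Zy_1&=\varepsilon\zeta(c_{21}y_1+c_{22}y_2).
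\end{aligned}
$$
There is a nonzero solution when
$$
(1-\varepsilon\zeta c_{11})(1-\varepsilon\zeta c_{22})-(Z^3+\varepsilon\zeta c_{12})(Z+\varepsilon\zeta c_{21})=0. \tag{3.21}
$$

As $n\to\infty$, $Z\to e^{\zeta/4}$ locally uniformly. Let $\Delta(\varepsilon,\zeta)$ be the left side of (3.21) with $Z=e^{\zeta/4}$. Then $\Delta(0,\zeta)=1-e^\zeta$. At $(0,2\pi i)$ we have
$$
\partial_\zeta\Delta=-1,\qquad\partial_\varepsilon\Delta=-2\pi i\big(c_{11}+c_{22}+i(c_{12}-c_{21})\big).
$$
The implicit function theorem gives a zero $\zeta(\varepsilon)$ with $\zeta(0)=2\pi i$ and
$$
\operatorname{Re}\zeta'(0)=2\pi(c_{12}-c_{21})<0.
$$
Fix a small $\varepsilon>0$, so that $\operatorname{Re}\zeta(\varepsilon)<0$. By Hurwitz's theorem, (3.21) has a root with negative real part for large $n$. Fix such an $n$. Then $T_0^{-1}G$ has an eigenvalue in the open left half-plane.

*Step 3: return to $L^p$.* Choose $e_3,\dots,e_m$ with $PT|_Y$ close to $T_0$, and choose a small $\delta>0$. By continuity of eigenvalues, there are $z_0\ne0$ in the complexification of $Y$ and a number $\zeta_0$ such that
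$$
(G+\delta I)z_0=\zeta_0PTz_0,\qquad\operatorname{Re}\zeta_0<0.
$$
For large $K$, define
$$
A_K=\delta I+GP+K(I-P)=\delta I+K\big(I-(I-G/K)P\big).
$$
By (3.20), the operator $(I-G/K)P$ has norm at most one. Thus $A_K$ is $\delta$-strongly accretive. Moreover, as $K\to\infty$,
$$
A_K^{-1}T=(G+\delta I)^{-1}PT+(K+\delta)^{-1}(I-P)T\longrightarrow(G+\delta I)^{-1}PT
$$
in norm. The limit has finite rank and has the eigenvalue $1/\zeta_0$. An isolated eigenvalue of finite algebraic multiplicity persists under small norm perturbations [18, Chapter IV, Section 3]. Hence, for large $K$, the operator $A_K^{-1}T$ has an eigenvalue with negative real part. This gives (3.19). □

**Theorem 3.9.** *Let $H$ be a kernel on an infinite-dimensional separable real space $L^p(\Omega)$, where $1<p<\infty$ and $p\ne2$. The following are equivalent.*

*(i) $H$ is a superposition operator.*

*(ii) For every strongly accretive $m$-accretive operator $M$ and every starting point, the iteration*
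$$
x^{n+1}=(H+M)^{-1}Hx^n \tag{3.22}
$$
*converges to the zero of $M$.*

*(iii) For all $0<\mu\le L$ there is $\lambda>0$ with the following property. For every $m$-accretive $M$, every $L$-Lipschitz $\mu$-strongly accretive $S:L^p\to L^p$, and every starting point, the iteration $x^{n+1}=R^H_{M,\lambda}(Hx^n-\lambda Sx^n)$ converges to the zero of $S+M$.*

*If (i) fails, then (3.22) has a nonconstant periodic orbit for some everywhere defined, Lipschitz, strongly accretive $M$.*

*Proof.* Assume (i). Lemma 3.7 and Theorem 3.4 give (iii). Let $M$ be $m$-accretive and $\mu$-strongly accretive. It has a unique zero $a$, since $(I+M)^{-1}$ is a strict contraction. By (3.10) and (3.11), the iteration (3.22) satisfies
$$
V(a,x^{n+1})-V(a,x^n)\le-\mu\|x^{n+1}-a\|^p\le-\frac{p\mu}{\ell}V(a,x^{n+1}).
$$
This proves (ii), with a linear rate.

Suppose that (i) fails. By Lemma 3.7, some derivative $T=H'(a)$ is not a multiplication operator. Take $A,z,\zeta$ from Lemma 3.8. The operator $A_1=A-(\operatorname{Re}\zeta)T$ is a linear kernel, and $A_1z=i(\operatorname{Im}\zeta)Tz$. Since $A_1$ is injective, $\operatorname{Im}\zeta\ne0$. By conjugation, we may assume that $\operatorname{Im}\zeta>0$.

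Put $S_0=A_1/\operatorname{Im}\zeta$. Then $z$ is an eigenvector of the real operator $T^{-1}S_0$ with eigenvalue $i$, so its real and imaginary parts are independent. Thus $\gamma(t)=\operatorname{Re}(e^{-it}z)$ is an ellipse that avoids $0$, and it satisfies (3.14).

Let $S_0$ be $2\mu$-strongly accretive, and apply Lemma 3.5 with $\varepsilon=\mu$. The maps $S$ in (3.15) are globally $\mu$-strongly accretive and $(\|S_0\|+\mu)$-Lipschitz. With $M=0$, their periodic orbits exclude every $\lambda<\lambda_0$ in (iii). Taking $L=\max\{\|S_0\|+\mu,3\ell/\lambda_0\}$, we exclude all remaining step sizes by (3.16). Hence (iii) fails.

Finally, the second part of Lemma 3.5 gives a periodic orbit of (3.22) with $M=\lambda S$. This operator is $m$-accretive because $I+M$ is a kernel. Hence (ii) fails. □

*Remark 3.10.* (a) For the linear kernels of Lemma 3.8, variable steps and the relaxation used in [4] do not help. Take $M=0$ and $S=A$. A step of size $\lambda_n>0$ with relaxation parameter $\sigma_n\in[0,1]$ multiplies $z$ by $1-(1-\sigma_n)\lambda_n\zeta$, which has modulus at least one. Convergence therefore fails from $\operatorname{Re}z$ or from $\operatorname{Im}z$.

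(b) In a Hilbert space with $q=2$, the space $Z_2(X)$ consists of the self-adjoint operators, so gradient kernels are $2$-diagonal. Conversely, (3.11) shows that $\phi(x)=\langle Hx,x\rangle-V(0,x)$ satisfies $\phi(y)\ge\phi(x)+\langle Hx,y-x\rangle$. Thus every $2$-diagonal kernel is a gradient, and $V$ is the familiar Bregman distance.

(c) Theorems 3.6 and 3.9 concern convergence over a class of problems. Other kernels can work for particular problems, for example under (1.1). In a general space, the counterexamples of Theorem 3.6 use either a finite family of operators or an operator that is strongly accretive only at the solution. We have proved necessity for one globally strongly accretive operator only in the spaces of Theorem 3.9.

When $X$ has no nontrivial $L^q$-projections, Theorem 3.6 leaves only the classical resolvent.

**Corollary 3.11.** *Let $\dim X\ge2$ and $N\ge2$, and suppose that $0$ and $I$ are the only $L^q$-projections of $X$. Then the conditions of Theorem 3.6 hold if and only if $H_ix=c_ix+b_i$ with $c_i>0$ and $b_i\in X$. The hypothesis on projections holds in each of the following cases:*

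*(i) for any given $X$ and every $q$, with at most one exception;*

*(ii) for every $q$, if $\pm I$ are the only surjective linear isometries of $X$;*

*(iii) for $q=p\ne2$ and $X=W^{1,p}(\Omega)$, where $\Omega\subset\mathbb R^d$ is open and connected and $\|u\|^p=\|u\|_p^p+\sum_j\|\partial_ju\|_p^p$.*

*Proof.* Here $Z_q(X)=\mathbb RI$, and the stated affine maps are $q$-diagonal. Conversely, Lemma 3.3 gives $Hy-Hx=c(x,y)(y-x)$ for every $q$-diagonal $H$. Adding these identities around a nondegenerate triangle shows that its three coefficients are equal. Since $\dim X\ge2$, the coefficient $c(0,x)$ does not depend on $x\neq0$.

Case (i) is Lemma 2.6(ii). Case (ii) holds because $2P-I$ is an isometry for every $L^q$-projection $P$.

In case (iii), $X$ embeds isometrically into an $L^p$ space. By Lemma 2.6(i), elements of the range of an $L^p$-projection $P$ are disjoint from elements of its null space. For a smooth strictly positive $e\in X$, the function $Pe/e$ is then an indicator in $W^{1,p}_{\mathrm{loc}}(\Omega)$, so it is constant. Hence $e$ belongs to the range or to the null space, and $P=I$ or $P=0$. □

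In $\ell_p$, the characterization also holds without strong accretivity of $M$.

**Corollary 3.12.** *Let $H$ be a kernel on $\ell_p$, where $1<p<\infty$ and $p\ne2$. The iteration (3.22) converges weakly to a zero of $M$, for every $m$-accretive $M$ that has a zero and every starting point, if and only if $(Hx)_k=h_k(x_k)$ for scalar functions $h_k$.*

*Proof.* Necessity follows from the periodic orbit in Theorem 3.9.

For sufficiency, let $a$ be any zero of $M$. By (3.11), $V(a,x^n)$ is nonincreasing and $D(x^n-a,x^{n+1}-a)\to0$. Thus $(x^n)$ is bounded. Since $f$ is uniformly convex on bounded sets [5], we have $x^{n+1}-x^n\to0$. Hence
$$
\|x^{n+1}-(I+M)^{-1}x^{n+1}\|\le\|Hx^n-Hx^{n+1}\|\to0.
$$
By Browder's demiclosedness principle [19], every weak cluster point is a fixed point of $(I+M)^{-1}$, and so it is a zero of $M$.

Let $a,b$ be two weak cluster points. With $j(s)=|s|^{p-2}s$, formula (3.9) becomes
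$$
V(a,x)=\sum_k\int_{a_k}^{x_k}j(s-a_k)h_k'(s)\,ds.
$$
The function $j(s-a_k)-j(s-b_k)$ has constant sign, and $0\le h_k'\le\ell$. The $k$th term of $V(a,x)-V(b,x)$ is therefore bounded in absolute value by
$$
\frac\ell p\Big(2|a_k-b_k|^p+\big||x_k-a_k|^p-|x_k-b_k|^p\big|\Big).
$$
By Hölder's inequality, the tails of this series are uniformly small on bounded sets. Thus $V(a,\cdot)-V(b,\cdot)$ is weakly sequentially continuous. Its limit along $(x^n)$ exists, and it equals both $-V(b,a)$ and $V(a,b)$. By (3.10), $a=b$. □

Finally, we return to system (3.2). Write $i'=N+1-i$.

**Corollary 3.13.** *Assume (A1) and (A2), and let every $H_i$ be $q$-diagonal. Let $S_i(\cdot,u)$ be $s_i$-strongly accretive and $l_i$-Lipschitz for every $u$, and let $S_i(x,\cdot)$ be $m_i$-Lipschitz for every $x$. Let $U_i$ have nonempty closed values and be $L_i$-Lipschitz for the Hausdorff distance, with $L_i>0$. Suppose that the numbers $\kappa_i=m_iL_i/s_i$ satisfy*
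$$
\kappa_i\kappa_{i'}<1,\qquad i=1,\dots,N. \tag{3.23}
$$
*Starting from $x\in X^N$ and $u_i\in U_i(x_{i'})$, repeat the following round. Keep $u$ fixed and perform $K$ steps of (3.4) with the coupling $(S_i(\cdot,u_i))_i$, obtaining $x^+$. Then, as in Nadler [20], select $u_i^+\in U_i(x_{i'}^+)$ with*
$$
\|u_i^+-u_i\|\le(1+\varepsilon)L_i\|x_{i'}^+-x_{i'}\|.
$$
*If $\lambda$ and $\varepsilon$ are sufficiently small and $K$ is then sufficiently large, the rounds converge linearly to a solution of (3.2).*

*Proof.* By Lemma 2.3, the operator $S_i(\cdot,u)+M_i$ has a unique zero $G_i(u)$. Strong accretivity shows that $G_i$ is $m_i/s_i$-Lipschitz. Put $e_i=\|x_i-G_i(u_i)\|$.

By Theorem 3.4, for small $\lambda$ and large $K$ we have $\|x_i^+-G_i(u_i)\|\le\varepsilon e_i$, uniformly in $x$ and $u$. Hence $\|x_i^+-x_i\|\le(1+\varepsilon)e_i$ and
$$
e_i^+\le\varepsilon e_i+(1+\varepsilon)^2\kappa_ie_{i'}.
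$$
At $\varepsilon=0$, the nonnegative matrix of this recursion has spectral radius $\max_i\sqrt{\kappa_i\kappa_{i'}}<1$. For small $\varepsilon$, the errors $e_i$ and the increments of $x$ and $u$ therefore decay geometrically.

The limits $a,u$ satisfy $a_i=G_i(u_i)$. Since $U_i$ is Lipschitz with closed values, they also satisfy $u_i\in U_i(a_{i'})$. Thus they solve (3.2). □
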